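# A short proof of the asymptotic properties of crossvalidated joint sufficient dimension reduction

Claude

*Autonomous unpublished manuscript*

## Summary

Huang & Chan (2017) estimate the dimension of a joint central subspace, its basis and a bandwidth from one crossvalidation criterion. Their main theorem asserts that the dimension is selected consistently, that the bandwidth has the optimal order, and that the basis estimator is asymptotically normal. We give a self-contained proof of all three assertions. Conditionally on the candidate indices, the criterion is a quadratic polynomial in independent errors, so two classical moment inequalities reduce the problem to parametric least squares. We assume bounded covariates, overlap, smooth index densities and regressions, an identified basis in a compact set, a polynomial bandwidth range, and a Lipschitz kernel of sufficiently high fixed order. Kernel denominators are floored at a vanishing level, and no positive lower bound on the densities is needed. Under further smoothness, variance and undersmoothing conditions, the same bounds give the efficient limit law of the average treatment effect estimator.

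*Some key words*: Crossvalidation; Forward selection; High-order kernel; Joint central subspace; Quadratic form.

## 1. Introduction

Adjustment for many confounders is easier when a few linear indices carry all their information about the treatment and the potential outcomes. Huang & Chan (2017), extending Huang & Chiang (2017), find such indices by minimizing a leave-one-out criterion and increasing the working dimension until the criterion rises. Their Theorem 1 describes the resulting dimension, bandwidth and basis, and their inference for treatment effects rests on it.

Results of this kind go back to Ichimura (1993) and Härdle et al. (1993) for a single index, and to Xia et al. (2002) for the choice of dimension. The usual route linearizes the kernel ratio, controls it and its derivatives uniformly in the basis, and bounds the multiple sums that arise in the score and Hessian. Huang & Yang (2022) state an analogue of the theorem for a twice continuously differentiable kernel and refer to Huang & Chiang (2017) for the argument.

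In this paper, the kernel ratio is kept intact as a smoothing matrix with zero diagonal. One conditional expansion gives the size of the smoothing error, which settles the dimension and the bandwidth. One increment bound shows that this error does not move the minimizer at the $n^{-1/2}$ scale. The proof of the main theorem needs no linearization of the ratio, no derivative of the criterion, and no empirical process or $U$-process theory.

Several ingredients are borrowed. Treating crossvalidation as a quadratic form given the design is due to Li (1987), using the inequalities of Whittle (1960). Separating a parametric criterion from a smoothing term is the idea of Härdle et al. (1993). Xu et al. (2026) also condition on the index and bound a zero-diagonal quadratic form, for the score of a different single-index estimator. Here that conditioning is applied to the whole criterion, at every candidate basis and dimension.

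Conditions A1–A5 and the proofs of Huang & Chan (2017) are in their Supplementary Material, which we could not consult. Our conditions are therefore stated in full. They are of the customary kinds and admit the kernel orders required in Remark 5 of that paper, but we have not compared the two lists term by term. Remarks 1–3 explain the floor and the restrictions.

## 2. Joint sufficient dimension reduction

### 2·1. *Notation and conditions*

Let $O_i=(T_i,Y_i,X_i)$ $(i=1,\ldots,n)$ be independent copies of $(T,Y,X)$, where $T$ is binary, $Y=Y(T)$ and $X\in\mathbb R^p$.

*Assumption* 1. The treatment $T$ is independent of $\{Y(0),Y(1)\}$ given $X$. Each of $T$, $Y(0)$ and $Y(1)$ is independent of $X$ given $B_0^{\rm T}X$, where the $p\times d_0$ matrix $B_0$ spans the joint central subspace.

Let $\mathcal B_d$ be the set of matrices $B=(I_d,\Gamma^{\rm T})^{\rm T}$ such that each column of $\Gamma$ has length at most a fixed constant $R$. For $d=d_0$, put $\theta={\rm vec}(\Gamma-\Gamma_0)$ and $\rho=|\theta|$, where $|\cdot|$ is the Euclidean or Frobenius norm.

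The criterion combines regression problems with labels $a$, which we usually suppress. For $a=*$, let $(W,Z)=(1,T)$. For $a=(k,y)$ with $k\in\{0,1\}$, let $(W,Z)=\{1(T=k),1(Y\le y)\}$. The measure $\nu$ gives mass ${\rm pr}(T=0)$ to $*$ and equals the law of $Y$ on each line $\{k\}\times\mathbb R$. Its empirical version is $\hat\nu$. Define
$$
m(B,u)=E(Z\mid W=1,B^{\rm T}X=u),\qquad w(B,u)={\rm pr}(W=1\mid B^{\rm T}X=u),
$$
and $m_B(x)=m(B,B^{\rm T}x)$. These are constants when $d=0$. By Assumption 1, $E(Z\mid W=1,X)$ is a function of $B_0^{\rm T}X$, so it equals $\mu(X)=m_{B_0}(X)$. Put $\varepsilon=W\{Z-\mu(X)\}$.

Functions are identified with their vectors of sample values, and $\langle u,v\rangle=n^{-1}\sum_iW_iu_iv_i$, with norm $\|\cdot\|$. For the product kernel $\mathcal K(t)=\prod_sK(t_s)$, let
$$
K_{ij}=\frac{1(j\ne i)W_j}{nh^d}\,\mathcal K\Big\{\frac{B^{\rm T}(X_j-X_i)}h\Big\},\qquad D_i=\sum_jK_{ij},\qquad L_{ij}=\frac{K_{ij}}{\max(D_i,r^2)},
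$$
where $r^2=r^2(h)=h^{2q}+(nh^d)^{-1}$. Apart from the floor $r^2$, the criterion of Huang & Chan (2017) is
$$
{\rm CV}(B,h)=\int\|Z-LZ\|^2\,{\rm d}\hat\nu .
$$
Let ${\rm CV}_d$ be its minimum over $B\in\mathcal B_d$ and $h$ in a compact interval $H_d$. For ${\rm CV}_0$, replace $LZ$ by the $W$-weighted mean of $Z$. The estimator $\hat d$ is the first $d$ with ${\rm CV}_{d+1}>{\rm CV}_d$, or $p$ if there is none, and $(\hat B,\hat h)$ is a minimizer in that dimension.

Let $f(B,\cdot)$ be the density of $B^{\rm T}X$. The approximation error and the leading bias are measured by
$$
b^2(B)=\int E[W\{\mu(X)-m_B(X)\}^2]\,{\rm d}\nu,\qquad \bar\beta^2(B)=\int E\{W\beta^2(B,B^{\rm T}X)\}\,{\rm d}\nu,
$$
where
$$
\beta=\frac{\int t^qK(t)\,{\rm d}t}{q!}\sum_{s=1}^d\{\partial_{u_s}^q(fwm)-m\,\partial_{u_s}^q(fw)\}.
$$
With $g(x)=\partial m_B(x)/\partial\theta$ at $B_0$, the score and information are
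$$
S=\int\varepsilon\,g(X)\,{\rm d}\nu,\qquad V=\int E\{Wg(X)g(X)^{\rm T}\}\,{\rm d}\nu .
$$

Below, $c$ and $C$ are positive constants that may change from line to line. Conditions 2 and 4 concern $1\le d\le\min(d_0+1,p)$.

*Condition* 1. The vector $X$ is bounded and $c\le{\rm pr}(T=1\mid X)\le1-c$. The kernel $K$ is Lipschitz, compactly supported and of order $q\ge2$.

*Condition* 2. On $\mathcal B_d\times\mathbb R^d$, the functions $f$ and $m$ and their partial derivatives of order at most $q+1$, with at most two differentiations in $B$, are continuous and bounded uniformly in $a$. Moreover, $f^{1/(2q)}$ is Lipschitz, and those derivatives of $f$ that have order at most $q$ are bounded by $Cf^{1/2}$.

*Condition* 3. The matrix $B_0$ is interior to $\mathcal B_{d_0}$, and $V$ is nonsingular. For $d\le d_0$, $b(B)$ vanishes on $\mathcal B_d$ only at $B_0$.

*Condition* 4. For some $\eta>0$, $H_d\subset[n^{\eta-1/d},n^{-\eta}]$. If $d_0\ge1$, then $H_{d_0}$ contains some $h_0\asymp n^{-1/(2q+d_0)}$, and for each $d\in\{d_0,d_0+1\}$ either $\max H_d=O\{n^{-1/(2q+d)}\}$, or $\bar\beta(B)>0$ at every $B\in\mathcal B_d$ with $b(B)=0$.

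### 2·2. *Simultaneous estimation of the dimension, bandwidth and basis*

Write
$$
{\rm CV}(B,h)=Q(B)+M(B,h),\qquad Q(B)=\int\|Z-m_B\|^2\,{\rm d}\hat\nu,\qquad Q_0=Q(B_0).
$$
Thus $Q$ is a parametric least squares criterion and $M$ is the cost of smoothing. Following Erdős et al. (2013), we write $\xi\prec t$, or $\xi=O_\prec(t)$, if for every $\kappa>0$, with probability tending to one, $|\xi|\le n^\kappa t$ simultaneously for all values of the indices involved.

**Proposition 1.** *Under Assumption 1 and Conditions 1–4, the following hold uniformly on $\mathcal B_d\times H_d$ for $1\le d\le\min(d_0+1,p)$:*

(i) *$M\prec r^2$, and $M(B_0,h_0)=O_{\rm p}\{r^2(h_0)\}$ if $d_0\ge1$;*

(ii) *$M\ge c(nh^d)^{-1}$ with probability tending to one, and $M\ge ch^{2q}\bar\beta^2(B)-o_{\rm p}(r^2)$;*

(iii) *$M(B,h)-M(B_0,h)\prec\rho r^2/h+n^{-2}$ if $d=d_0$ and $\rho\le h$.*

**Proposition 2.** *Under the same conditions, with $\bar S=n^{-1}\sum_iS_i$:*

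(i) *$Q(B)-Q_0=b^2(B)+o_{\rm p}(1)$ and $\{Q_0-Q(B)\}_+\prec n^{-1}$, uniformly on $\mathcal B_d$ for $0\le d\le\min(d_0+1,p)$;*

(ii) *$Q(B)-Q_0=\theta^{\rm T}V\theta-2\theta^{\rm T}\bar S+o_{\rm p}(\rho^2+n^{-1})$, uniformly on shrinking neighbourhoods of $B_0$.*

The cost of smoothing is at best of order $n^{-2q/(2q+d)}$, which grows with $d$ and so stops the search. At the optimal bandwidth its slope in $B$ is essentially $r^2/h\asymp n^{-(2q-1)/(2q+d_0)}$. This is negligible against $n^{-1/2}$ exactly when $q>(d_0+2)/2$. We obtain the conclusions of Theorem 1 of Huang & Chan (2017).

**Theorem 1.** *Suppose that Assumption 1 and Conditions 1–4 hold. Then ${\rm pr}(\hat d=d_0)\to1$. If $d_0\ge1$, then $\hat h=O_{\rm p}\{n^{-1/(2q+d_0)}\}$ and $1/\hat h=O_{\rm p}\{n^{1/(2q+d_0)}\}$. If also $q>(d_0+2)/2$, then the free coordinates $\hat\theta$ of $\hat B-B_0$ satisfy*
$$
n^{1/2}\hat\theta\,1(\hat d=d_0)=n^{-1/2}\sum_{i=1}^nV^{-1}S_i+o_{\rm p}(1)\to N\{0,V^{-1}E(SS^{\rm T})V^{-1}\}
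$$
*in distribution.*

The proofs are given in the Appendix.

*Remark* 1. Some convention is needed for the denominators, since $D_i$ can vanish. With probability tending to one, the floor is inactive wherever $f$ exceeds a fixed positive constant; see (A4). Under the customary assumption that $f$ is bounded below on its support, the floor would thus change nothing, and the second sentence of Condition 2 would follow from the first. We avoid that assumption because no continuous density on $\mathbb R^d$ with bounded support satisfies it. Condition 2 does exclude densities that jump at the boundary, where the bias is in general of order $h$ rather than $h^q$.

*Remark* 2. Condition 2 holds, for example, if $X$ has density proportional to $(1-|x|^2)_+^{2q}$ and the functions $\mu$ have derivatives of every order, bounded uniformly in $a$. With $z=(B^{\rm T}B)^{-1/2}u$, the density $f$ is then a smooth multiple of $(1-|z|^2)_+^{2q+(p-d)/2}$. Conditional expectations given $B^{\rm T}X=u$ are smooth functions of $B$, $z$ and $(1-|z|^2)^{1/2}$ that are even in the last argument. They are therefore smooth in $(B,u)$ and extend smoothly.

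*Remark* 3. The alternative $\bar\beta>0$ in Condition 4 is the usual requirement for the optimal bandwidth to have a finite constant. The kernel order may depend on $d$, with the same proof, provided that $d_0/q_{d_0}<(d_0+1)/q_{d_0+1}$. The rule in Remark 5 of Huang & Chan (2017) meets this requirement for $d_0\le4$. At $d_0=5$ it does not, since $q_5=4$ and $q_6=6$ give a smoothing cost $n^{-2/3}$ in dimension six, below the cost $n^{-8/13}$ in dimension five.

## 3. Efficient estimation of average treatment effects

The same bounds also give the conclusion of Theorem 3 of Huang & Chan (2017). Let $\tau=E\{Y(1)-Y(0)\}$, $\pi_k(X)={\rm pr}(T=k\mid X)$, $\mu_k(X)=E\{Y(k)\mid X\}$ and $\sigma_k^2(X)={\rm var}\{Y(k)\mid X\}$. Form $L$ with $W=1(T=k)$ and bandwidth $\varsigma$, now retaining the terms $j=i$. Put $J_k(B)=n^{-1}\sum_i(LY)_i$ and $\hat\tau=J_1(\hat B)-J_0(\hat B)$.

**Theorem 2.** *Suppose that all conditions of Theorem 1 hold, including $d_0\ge1$ and $q>(d_0+2)/2$. For $k=0,1$, let $\sigma_k^2(X)$ be bounded, and let $E(Y\mid T=k,B^{\rm T}X=u)$ satisfy the requirement on $m$ in Condition 2 for $d=d_0$. Let $\varsigma$ be nonrandom, with $n\varsigma^{2q}\to0$ and $\varsigma\ge n^{-\alpha}$ for some $\alpha<1/\max(2d_0,d_0+2)$. Then $n^{1/2}(\hat\tau-\tau)\to N(0,\sigma^2_{\rm eff})$ in distribution, where*
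$$
\sigma_{\rm eff}^2=E\Big[\{\mu_1(X)-\mu_0(X)-\tau\}^2+\frac{\sigma_1^2(X)}{\pi_1(X)}+\frac{\sigma_0^2(X)}{\pi_0(X)}\Big]
$$
*is the efficiency bound of Hahn (1998).*

## 4. Discussion

Every candidate basis defines a correctly specified regression of $Z$ on $B^{\rm T}X$. Its errors are centred given the indices, whether or not $B$ spans a sufficient subspace, and this is why one expansion covers all working dimensions. The smoother enters only through its zero diagonal, Lemma 2 and two lower bounds. It would be interesting to verify these for local polynomial smoothers, which might accommodate densities with jumps.

## Appendix

### A·1. *Conventions and moment inequalities*

The kernel is Lipschitz, and $h$ and all denominators are at least $n^{-1}$. Hence ${\rm CV}$ and $Q$ are Lipschitz in $(B,h)$ with a nonrandom constant of polynomial order in $n$. Rounding to a fine product grid that contains $(B_0,h_0)$ and has polynomially many points changes them by $O(n^{-3})$. It suffices to prove the propositions on that grid, with $\rho\le2h$ in Proposition 1(iii).

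The measure $\hat\nu$ is carried by the labels $*$ and $(k,Y_l)$. For the label $(k,Y_l)$ we condition on $O_l$ throughout, which fixes the label and leaves the law of the other observations unchanged. Only polynomially many cases $(B,h,a,i)$ then occur. By Markov's inequality and a union bound, conditional moment bounds $E(|\xi|^s\mid\cdot)\le C_st^s$ for all $s\ge2$ imply $\xi\prec t$.

Let $\|\cdot\|_s$ be the $L^s$ norm, with $s\ge2$. We use two inequalities (Hall & Heyde, 1980, Ch. 2). By Rosenthal's inequality, independent variables with $|\xi_j|\le t$ and $\sum_jE\xi_j^2\le\sigma^2$ satisfy
$$
\Big\|\sum_j(\xi_j-E\xi_j)\Big\|_s\le C_s(\sigma+t).\tag{A1}
$$
Deleting or fixing two summands changes the sum by at most $4t$, which the bound absorbs. By the inequalities of Burkholder and Minkowski, martingale differences satisfy $\|\sum_j\xi_j\|_s^2\le C_s\sum_j\|\xi_j\|_s^2$.

**Lemma 1.** *Let the pairs $(\xi_i,\xi_i')$ be independent, with entries bounded by one. Suppose that they are centred, except that one pair may be constant. Then, for any fixed vector $x$ and matrix $A$,*
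$$
\Big\|\sum_ix_i\xi_i\Big\|_s\le C_s|x|,\qquad\Big\|\sum_{i\ne j}A_{ij}\xi_i\xi_j'\Big\|_s\le C_s|A|.
$$

*Proof.* For centred pairs, the martingale inequality gives the first bound. Applying it to $\sum_j\xi_j'(\sum_{i<j}A_{ij}\xi_i)$, and then to each inner sum, bounds the part with $i<j$. The other part is symmetric. A constant pair adds one term to the first sum and two linear forms to the second. ∎

### A·2. *The smoothing matrix*

Let $|A|_1$ be the largest absolute row or column sum of $A$, which bounds its operator norm. When $d=d_0$, let $\Delta$ denote the value at $B$ minus the value at $B_0$, for the same $h$.

**Lemma 2.** *Let $\tilde Z$ be $Z$, $\mu$ or $m_B$. Then*
$$
\|L\tilde Z-m_B\|\prec r,\qquad|L|\prec h^{-d/2},\qquad|L|_1\prec1,\tag{A2}
$$
*and $E\|L\tilde Z-m_B\|^2\le Cr^2$ and $E|L|^2\le Ch^{-d}$. If $d=d_0$, $\rho\le2h$ and $\tilde Z$ is $Z$ or $\mu$, then the bounds (A2), multiplied by $\rho/h$, hold for $\Delta(L\tilde Z-m_B)$ and $\Delta L$.*

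*Proof.* Put $u_i=B^{\rm T}X_i$ and $\phi_i=f(B,u_i)+r^2$. Write $i\sim j$ if $|u_i-u_j|\le C_0h$, where $C_0$ is so large that $K_{ij}$ otherwise vanishes at every matrix within $2h$ of $B$. Write $\xi_i=O_*(t_i)$ if $E(|\xi_i|^s\mid X_i)\le C_st_i^s$ for all $s$. By Hölder's inequality, such bounds can be added and multiplied.

Since $f^{1/(2q)}$ is Lipschitz and $h^{2q}\le r^2$,
$$
f(B',u')\le C\phi_i\quad\text{whenever }|B'-B|+|u'-u_i|=O(h).\tag{A3}
$$
Thus $\phi_i\asymp\phi_j$ if $i\sim j$, the values of $\phi_i$ at $B$ and $B_0$ have the same order, and ${\rm pr}(i\sim j\mid X_i)\le Ch^d\phi_i$. As $nh^d\phi_i\ge1$, (A1) shows that $i$ has $O_*(nh^d\phi_i)$ neighbours. Also $|K_{ij}|\le C/(nh^d)$ and $|\Delta K_{ij}|\le C\rho/(nh^{d+1})$. Hence $D_i=O_*(\phi_i)$ and $\Delta D_i=O_*(\phi_i\rho/h)$.

Consider the errors
$$
\delta_i=\sum_jK_{ij}\tilde Z_j-(fwm)(B,u_i),\qquad\delta_i'=D_i-(fw)(B,u_i).
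$$
Given $X_i$, a generic summand has mean $n^{-1}\int\mathcal K(t)\psi(B,u_i+ht)\,{\rm d}t$, with $\psi=fwm$ or $\psi=fw$. Here $w$ is $1$, or the function $m$ for $a=*$, or one minus that function. By Condition 2 and (A3), the derivatives of $\psi$ up to order $q$ are $O(\phi_i^{1/2})$ on the range of integration. Taylor's formula gives the bias $O(h^q\phi_i^{1/2})$. Applied with order $q-1$ to the $B$-derivative of $\psi(B,B^{\rm T}X_i+\cdot)$, it gives the bias increment $O(\rho h^{q-1}\phi_i^{1/2})$. Now use (A1), with $\sigma^2=C\phi_i/(nh^d)$ and $t=C/(nh^d)\le Cr\phi_i^{1/2}$, multiplying $\sigma$ and $t$ by $\rho/h$ for increments. We obtain
$$
\delta_i,\ \delta_i'=O_*(r\phi_i^{1/2}),\qquad\Delta\delta_i,\ \Delta\delta_i'=O_*(r\phi_i^{1/2}\rho/h).\tag{A4}
$$

Write $D_i^*=\max(D_i,r^2)=D_i+\lambda_i$. By overlap,
$$
c\phi_i\le2D_i^*+|\delta_i'|\le2D_i^*+c\phi_i/2+\delta_i'^2/(2c\phi_i).
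$$
The last term is $O_*(1)r^2$, and $r^2\le D_i^*$. Therefore $1/D_i^*=O_*(1/\phi_i)$ and $\Delta(1/D_i^*)=O_*\{\rho/(h\phi_i)\}$. The indicator that the floor is active is at most $r^2/D_i^*=O_*(r^2/\phi_i)$. Multiplying by the bounds for $r^2+|D_i|$ and $|\Delta D_i|$ gives $\lambda_i=O_*(r^2)$ and $\Delta\lambda_i=O_*(r^2\rho/h)$. Consequently
$$
(L\tilde Z-m_B)_i=\frac{\delta_i-m_B(X_i)(\delta_i'+\lambda_i)}{D_i^*}=O_*(r\phi_i^{-1/2}),\qquad|L_{ij}|\le O_*(1)\frac{1(i\sim j)}{nh^d\phi_i},
$$
where the factor $O_*(1)$ does not depend on $j$. The increment of each factor obeys $\rho/h$ times the bound for that factor, so the same is true of both products.

The neighbour count gives $\sum_jL_{ij}^2=O_*\{(nh^d\phi_i)^{-1}\}$. Together with $\phi_i\asymp\phi_j$ for neighbours, it also gives $|L|_1\prec1$. Finally, $E(1/\phi_i)$ is at most the volume of the support of $f(B,\cdot)$, and $1/\phi_i\le n$. Hence $\sum_i1/\phi_i\prec n$ by (A1). Summing over $i$ proves the remaining claims, even with the weights $W_i$ omitted from the norm. ∎

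### A·3. *Proof of Proposition 1*

We shall use the following law of large numbers. If $\psi_B(O,a)$ is bounded and uniformly Lipschitz in $B$, then
$$
\int n^{-1}\sum_i\psi_B(O_i,a)\,{\rm d}\hat\nu=\int E\psi_B(O,a)\,{\rm d}\nu+o_{\rm p}(1)\tag{A5}
$$
uniformly in $B$. Indeed, the mean squared error is $O(n^{-1})$ for each $B$, and $\mathcal B_d$ is compact.

Put $\zeta=W(Z-m_B)$ and $v=Lm_B-m_B$, so that $LZ-m_B=v+L\zeta$. The integrand of $M$ is
$$
M_a=\|v\|^2+2\langle v,(L-I)\zeta\rangle+\langle L\zeta,(L-2I)\zeta\rangle .
$$
Condition on $\mathcal G_B=\sigma\{(B^{\rm T}X_i,W_i):i\le n\}$. Then $L$ and $v$ are fixed, and the $\zeta_i$ are independent and centred, apart from the fixed observation $O_l$. By Lemma 2, the coefficient vector of the linear term has norm $O_\prec(n^{-1/2}\|v\|)$, and the matrix of the quadratic term has Frobenius norm $O_\prec(n^{-1}h^{-d/2})$. Since $L_{jj}=0$, the diagonal of that matrix comes only from $\|L\zeta\|^2$. Lemma 1 therefore yields
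$$
M_a=\|v\|^2+n^{-1}\sum_{i,j}W_iL_{ij}^2\zeta_j^2+O_\prec\big(n^{-1/2}\|v\|+n^{-1}h^{-d/2}\big).\tag{A6}
$$
As $h\le n^{-\eta}$, the remainder is at most $\|v\|^2/2+o_{\rm p}\{(nh^d)^{-1}\}$ in absolute value, uniformly. Part (i) now follows from Lemma 2, with the mean square bounds used at $(B_0,h_0)$.

For (ii), (A4) shows that $\max_iD_i^*\le C$ with probability tending to one. When $a=*$, overlap gives $\zeta_j^2\ge c$, and (A1) gives
$$
nh^d\sum_jK_{ij}^2=f(B,u_i)\int\mathcal K^2+o_{\rm p}(1)
$$
uniformly. The average of $f(B,u_i)$ converges uniformly to $\int f^2(B,u)\,{\rm d}u$, which is bounded below because the support is bounded. Thus the second term of (A6) is at least $c/(nh^d)$ for $a=*$, and it is nonnegative for all $a$. With probability tending to one,
$$
M\ge\tfrac12\int\|v\|^2\,{\rm d}\hat\nu+c(nh^d)^{-1}.
$$
Next,
$$
D_i^*v_i=\sum_jK_{ij}\{m_B(X_j)-m_B(X_i)\}-m_B(X_i)\lambda_i=h^q\beta(B,u_i)+O_\prec(hr+r^2).
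$$
This follows from Taylor's formula and (A1), because the expression in braces is $O(h)$ when $i\sim j$. By (A5), $\int\|v\|^2\,{\rm d}\hat\nu\ge ch^{2q}\bar\beta^2(B)-o_{\rm p}(r^2)$, which proves (ii).

For (iii), put $e=LZ-m_B$. Then $M_a=\|e\|^2-2\langle\varepsilon+\mu-m_B,e\rangle$, and so
$$
\Delta M_a=\Delta\|e\|^2-2\langle\varepsilon,\Delta e\rangle-2\langle\mu-m_B,e\rangle .
$$
The first term is $O_\prec(r^2\rho/h)$ by Lemma 2. In the second, $\Delta e=\Delta(L\mu-m_B)+(\Delta L)\varepsilon$. Lemma 1, given all $(X_i,W_i)$, bounds this term by $O_\prec(n^{-1/2}r\rho/h)$. In the third, $e=v+L\zeta$, while $W(\mu-m_B)$ is $O(\rho)$ and centred given $\mathcal G_B$. Lemma 1 bounds this term by $O_\prec(n^{-1/2}r\rho)$. Since $n^{-1/2}\le r$, part (iii) follows. ∎

### A·4. *Proof of Proposition 2*

We have
$$
Q(B)-Q_0=\int\{\|\mu-m_B\|^2+2\langle\varepsilon,\mu-m_B\rangle\}\,{\rm d}\hat\nu .
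$$
Lemma 1, given all $(X_i,W_i)$, shows that $\langle\varepsilon,\mu-m_B\rangle\prec n^{-1/2}\|\mu-m_B\|$. Completing the square and using (A5) proves (i).

For (ii), write $m_B-\mu=g^{\rm T}\theta+R_B$, where $R_B=O(\rho^2)$. By Lemma 1, $\langle\varepsilon,R_B\rangle\prec n^{-1/2}\rho^2$. By (A5), $\int\|\mu-m_B\|^2\,{\rm d}\hat\nu=\theta^{\rm T}V\theta+o_{\rm p}(\rho^2)$.

It remains to check that $\int\langle\varepsilon,g\rangle\,{\rm d}(\hat\nu-\nu)=O_{\rm p}(n^{-1})$. The label $*$ contributes a product of two centred averages. Each line $\{k\}\times\mathbb R$ contributes
$$
n^{-2}\sum_{i,l}\Big\{\psi(O_i,Y_l)-\int\psi(O_i,y)\,{\rm d}F_Y(y)\Big\},
$$
where $F_Y$ is the law of $Y$, and $\psi=\varepsilon g$ is bounded with mean zero for every $y$. The terms with $i\ne l$ are centred given either observation, so the second moment is $O(n^{-2})$. ∎

### A·5. *Proof of Theorem 1*

*Step* 1: *the search reaches $d_0$.* By Propositions 1(i) and 2(i), ${\rm CV}_d-Q_0\to\min_{\mathcal B_d}b^2$ in probability for $1\le d\le d_0$. The Glivenko–Cantelli theorem extends this to $d=0$. We show that these limits decrease strictly, by a Fourier argument as in Bierens (1982).

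Let $B$ minimize $b$ on $\mathcal B_d$, where $d<d_0$, and let $\omega=(0_d^{\rm T},1,\gamma^{\rm T})^{\rm T}$. If $z^{\rm T}$ is row $d+1$ of $B$, then $B_\gamma=(B-\omega z^{\rm T},\omega)$ spans the same space as $(B,\omega)$. It lies in $\mathcal B_{d+1}$ for all small $\gamma$, because each column of $\Gamma$ is either unchanged or loses a nonzero entry before being perturbed. Since $m_B$ and $m_{B_\gamma}$ are nested projections of $\mu$,
$$
b^2(B)-b^2(B_\gamma)=\int E\{W(m_{B_\gamma}-m_B)^2\}\,{\rm d}\nu .
$$
Suppose that this vanishes for all small $\gamma$. Then the function
$$
t\mapsto\int\big|E\{W(\mu-m_B)\exp({\rm i}t^{\rm T}X)\}\big|^2\,{\rm d}\nu
$$
vanishes on the span of every such $B_\gamma$, and these spans cover an open set. The function is real analytic because $X$ is bounded, so it vanishes identically. Uniqueness of Fourier transforms gives $b(B)=0$, contrary to Condition 3. Hence ${\rm pr}(\hat d\ge d_0)\to1$.

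*Step* 2: *the search stops at $d_0$.* If $d_0=0$, then ${\rm CV}_0\le Q_0$ because a mean minimizes a sum of squares. Propositions 1(ii) and 2(i) give ${\rm CV}_1>Q_0$ with probability tending to one, as required.

Now let $d_0\ge1$. For $d\in\{d_0,d_0+1\}$ with $d\le p$, we claim that with probability tending to one
$$
{\rm CV}(B,h)-Q_0\ge cr^2(h)\ge cn^{-2q/(2q+d)}\quad\text{on }\mathcal B_d\times H_d.\tag{A7}
$$
Proposition 2(i) gives $Q-Q_0\ge-o_{\rm p}(r^2)$. Under the first alternative in Condition 4, $r^2\le C/(nh^d)$, so Proposition 1(ii) suffices. Under the second, compactness gives $b^2+\bar\beta^2\ge2c'$ for some $c'>0$. Where $\bar\beta^2\ge c'$, average the two bounds in Proposition 1(ii). Where $b^2\ge c'$, use $M\ge0$ and $Q-Q_0\ge c'/2$. This proves (A7).

On the other hand, Proposition 1(i) gives
$$
{\rm CV}_{d_0}-Q_0\le M(B_0,h_0)=O_{\rm p}\{n^{-2q/(2q+d_0)}\}.\tag{A8}
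$$
If $d_0<p$, comparing (A8) with (A7) at $d_0+1$ shows that the search stops. Thus ${\rm pr}(\hat d=d_0)\to1$. Comparing (A8) with (A7) at $d_0$ gives $r^2(\hat h)=O_{\rm p}(h_0^{2q})$, which is both bandwidth assertions.

*Step* 3: *the basis.* Work on the event $\hat d=d_0$. Since $M\ge0$ with probability tending to one, (A8) gives $Q(\hat B)-Q_0\le O_{\rm p}(h_0^{2q})$. Proposition 2(i) and Condition 3 imply that $\hat B\to B_0$ in probability. Proposition 2(ii) then gives $|\hat\theta|=O_{\rm p}(h_0^q)=o_{\rm p}(\hat h)$.

Because $q>(d_0+2)/2$, we have $r^2(\hat h)/\hat h=O_{\rm p}(n^{-1/2-c})$. Propositions 1(iii) and 2(ii) therefore yield, uniformly for $\rho\le\hat h$,
$$
{\rm CV}(B,\hat h)-{\rm CV}(B_0,\hat h)=\theta^{\rm T}V\theta-2\theta^{\rm T}\bar S+o_{\rm p}(\rho^2+n^{-1}).
$$
We finish with the standard comparison (Sherman, 1993). The point $\theta^*=V^{-1}\bar S$ is $O_{\rm p}(n^{-1/2})$, so it is admissible with probability tending to one. Comparing it with the minimizer gives
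$$
(\hat\theta-\theta^*)^{\rm T}V(\hat\theta-\theta^*)\le o_{\rm p}(|\hat\theta-\theta^*|^2+n^{-1}).
$$
Since $V$ is positive definite, $\hat\theta=V^{-1}\bar S+o_{\rm p}(n^{-1/2})$. The $S_i$ are independent, bounded and centred, and the central limit theorem completes the proof. ∎

### A·6. *Proof of Theorem 2*

Fix $k$, and define $m$, $\mu$, $g$ and $\varepsilon$ with $Y$ in place of $Z$. With $h=\varsigma$, we have $r^2=o(n^{-1/2})$ and $r/\varsigma=O(n^{-c})$. The proof of Lemma 2 still applies to the bounded variable $\tilde Z=\mu$, since (A1) absorbs the extra diagonal summand.

For smooth $\psi$, differentiate the identity $E\{W(\mu-m_B)\psi(B^{\rm T}X)\}=0$ at $B_0$. This gives $E(Wg\mid B_0^{\rm T}X)=0$. As $E(W\mid X)$ is a positive function of $B_0^{\rm T}X$, it follows that $Eg=0$.

For $\rho\le n^{-1/2}\log n$,
$$
\Delta J_k=n^{-1}\sum_i(m_B-\mu)(X_i)+n^{-1}\sum_i\Delta(L\mu-m_B)_i+n^{-1}\sum_j\Big(\sum_i\Delta L_{ij}\Big)\varepsilon_j .
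$$
The first term is $O_{\rm p}(\rho n^{-1/2}+\rho^2)$, and the second is $O_\prec(\rho r/\varsigma)$. In the third, truncate the $\varepsilon_j$ at $n^{1/2}$. With probability tending to one this alters none of them, and it shifts their conditional means by $O(n^{-1/2})$. Since $|\Delta L|_1\prec\rho/\varsigma$, (A1), given all $(X_i,W_i)$, bounds this term by $O_\prec(n^{-1/2}\rho/\varsigma)$. The Lipschitz constant of $J_k$ is at most a power of $n$ times $\sum_j|Y_j|$, so the grid argument applies. By Theorem 1, $J_k(\hat B)-J_k(B_0)=o_{\rm p}(n^{-1/2})$.

At $B_0$, put $w_i=\pi_k(X_i)$ and $G_i=\sum_jK_{ij}\{Y_j-\mu(X_i)\}$. Then $(LY-\mu)_i=\{G_i-\mu(X_i)\lambda_i\}/D_i^*$. The calculations in Lemma 2 give
$$
E(G_i^2\mid X_i)\le Cr^2\phi_i,\qquad1/D_i^*-1/(w_i\phi_i)=O_*(r\phi_i^{-3/2}).
$$
By the Cauchy–Schwarz inequality and $E(1/\phi_i)\le C$,
$$
J_k(B_0)-n^{-1}\sum_i\mu(X_i)=n^{-2}\sum_{i\ne j}\psi_{ij}+O_{\rm p}(r^2),\qquad\psi_{ij}=\frac{nK_{ij}\{Y_j-\mu(X_i)\}}{w_i\phi_i}.
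$$
Here $E\psi_{ij}^2=O(\varsigma^{-d_0})=o(n)$. A $U$-statistic whose kernel has second moment $o(n)$ differs from its Hájek projection by $o_{\rm p}(n^{-1/2})$ (Powell et al., 1989, Lemma 3.1).

The projection $E(\psi_{ij}\mid O_i)$ is $O(\varsigma^q\phi_i^{-1/2})$, so it and $E\psi_{ij}$ are $o(n^{-1/2})$ in $L^2$. The other projection is
$$
E(\psi_{ij}\mid O_j)=W_j\int\mathcal K(t)\Big\{\frac{(Y_j-m)f}{w(f+r^2)}\Big\}(B_0,u_j-\varsigma t)\,{\rm d}t .
$$
It is dominated by $C(1+|Y_j|)$ and tends to $\varepsilon_j/w_j$ almost surely, hence in $L^2$. Therefore
$$
J_k(\hat B)=n^{-1}\sum_i\Big[\mu_k(X_i)+\frac{1(T_i=k)\{Y_i-\mu_k(X_i)\}}{\pi_k(X_i)}\Big]+o_{\rm p}(n^{-1/2}).
$$
The difference between the summands for $k=1$ and $k=0$ has mean $\tau$ and variance $\sigma^2_{\rm eff}$. The central limit theorem gives the result. ∎
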